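# Consistency of a weighted max-type test for comparing two samples: exact conditions and optimal separation

Claude

*Autonomous unpublished manuscript*

**Summary**

Ćmiel & Ledwina (2025) proved that their two-sample test $\mathsf{Max}_{D(N)}$ is consistent when the level is fixed, the sample sizes $m$ and $n$ are comparable, and the number $D(N)$ of inspection points tends to infinity more slowly than $N=m+n$. We replace these assumptions by a necessary and sufficient condition, valid for arbitrary sample sizes, numbers of points and levels. For a fixed level it reads $\min(m,n)\to\infty$, $D(N)\to\infty$ and $D(N)=o(N^2)$. We also find, with the exact constant, how large the supremum of the contrast comparison curve must be for uniformly consistent testing to be possible. When $D(N)$ is of order $N$, the test attains this bound, however unbalanced the samples are.

**Content**

1. Introduction
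2. Preliminaries: notation, contrast comparison curve and the test $\mathsf{Max}_{D(N)}$
3. Consistency under fixed alternatives
4. Uniform consistency of $\mathsf{Max}_{D(N)}$ and of its competitors
   - 4.1. Optimal separation
   - 4.2. The role of the grid and of unequal sample sizes
5. Discussion

Appendix A: Tail bounds for the bars under $F=G$

Appendix B: Proofs

References

## 1. Introduction

Weighted Kolmogorov–Smirnov statistics are a natural way to compare two samples when the populations may differ in their tails. The variance-weighted version goes back to Canner (1975), and trimmed relatives appear in Doksum & Sievers (1976) and Miller & Siegmund (1982). Building on Ledwina & Wyłupek (2012), Ćmiel & Ledwina (2025) evaluate the weighted difference of the two empirical distribution functions at $D(N)$ quantiles of the pooled sample. They draw these values as bars and reject when the longest bar is too long. Their Proposition 1 states that, at a fixed level, this test is consistent against every alternative if $m/N$ stays away from 0 and 1, $D(N)\to\infty$ and $D(N)=o(N)$.

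Several related results are available. Finner & Gontscharuk (2018) studied the null limit of Canner's statistic and linked it to the one-sample limit of Jaeschke (1979). Inglot et al. (2019) derived moderate deviations and intermediate efficiency for the one-sided grid statistic, with comparable samples and $D(N)=o(N)$. Huang (2020), also with comparable samples, proved consistency of the one-sided Canner test along shift mixtures whose standardised difference grows faster than $\log N$. In a recent review, Ledwina (2026) notes that the theory typically assumes $D(N)=o(N)$ although $D(N)$ close to $N$ is used in practice, and that Canner's statistic has been studied in less detail.

This paper gives two main results. First, we characterise all sequences of sample sizes, grid sizes and levels for which the test is consistent against every alternative. Second, we determine the minimax separation in the supremum norm of the contrast comparison curve, and show that the test with the grid used in practice attains it. Both results cover Canner's test.

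Section 2 fixes the notation, and Sections 3 and 4 state the results. Appendix A contains inequalities under the null hypothesis. The remaining proofs are in Appendix B.

## 2. Preliminaries: notation, contrast comparison curve and the test $\mathsf{Max}_{D(N)}$

Let $X_1,\dots,X_m$ and $Y_1,\dots,Y_n$ be independent samples from continuous distribution functions $F$ and $G$. Renumbering the samples only changes signs below, so we assume $m\le n$. Put
$$N=m+n,\qquad \lambda=m/N\le 1/2,\qquad \eta=\sqrt{mn/N},\qquad H=\lambda F+(1-\lambda)G .$$
Then $m/2\le\eta^2\le m$. The empirical counterparts of $F,G,H$ are $F_m,G_n,H_N$. For $p\in(0,1)$, the contrast comparison curve of Ledwina & Zagdański (2024) and the related rank process are
$$\mathrm{CCC}(p)=\frac{(F-G)(H^{-1}(p))}{\sqrt{p(1-p)}},\qquad \mathsf P_N(p)=\eta\,\frac{(F_m-G_n)(H_N^{-1}(p))}{\sqrt{p(1-p)}} .$$

For a positive integer $D=D(N)$, set $p_j=j/(D+1)$. The numbers $\mathsf P_N(p_j)$ are the *bars*, and
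$$\mathsf{Max}=\mathsf{Max}_{D(N)}=\max_{1\le j\le D}|\mathsf P_N(p_j)| .$$
Ćmiel & Ledwina take $D+1$ to be a power of two and recommend the largest such $D\le N$. We allow any $D$. The choice $D=N-1$ gives Canner's statistic.

Let $P_0$ denote probability under $F=G$. The test at level $\alpha=\alpha_N$ rejects when $\mathsf{Max}>c_N$, where
$$c_N=\min\{c:\ P_0(\mathsf{Max}>c)\le\alpha\}.$$
Throughout, $0<\alpha\le\alpha_0$ for some fixed $\alpha_0<1$, and $a=\log(1/\alpha)$. Otherwise $m$, $D$ and $\alpha$ depend on $N$ arbitrarily. Limits are taken as $N\to\infty$, possibly along a subsequence. We write $D\asymp N$ when both $D/N$ and $N/D$ are bounded.

Let $S_k$ be the number of $X$'s among the $k$ smallest pooled observations, and let $W_k=S_k-\lambda k$, so that $W_0=W_N=0$. With $k_j=\lceil Np_j\rceil$,
$$\mathsf P_N(p_j)=\frac{W_{k_j}}{\eta\sqrt{p_j(1-p_j)}} .$$
Since $1/(4D)\le p_j(1-p_j)\le p_j$,
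$$\frac{|W_{k_j}|}{\eta\sqrt{p_j}}\le|\mathsf P_N(p_j)|\le\frac{2\sqrt D\,|W_{k_j}|}{\eta}. \tag{1}$$
For $0<k<N$, put $\sigma_k^2=\lambda(1-\lambda)k(1-k/N)$ and $V_k=W_k/\sigma_k$. A bar with $k_j=N$ vanishes. For any other bar, $1-p_j\ge1-k_j/N$ gives
$$|\mathsf P_N(p_j)|\le\sqrt{k_j/(Np_j)}\;|V_{k_j}|,\qquad\text{where } Np_j>k_j-1. \tag{2}$$

## 3. Consistency under fixed alternatives

We call the test *consistent* if its power tends to 1 for every fixed pair of continuous $F\ne G$. Define
$$\rho=\max\{\lambda,D^{-1/2}\},\qquad R_N=m\rho\log(e/\rho),$$
and, for $\varepsilon>0$,
$$q_N(\varepsilon)=\lambda\,\mathbf 1(D\ge\varepsilon m^2)+\min\Big\{\frac1{\varepsilon m},\ \exp(-\varepsilon R_N)\Big\}.$$

**Theorem 1.** *The test $\mathsf{Max}_{D(N)}$ is consistent if and only if $D\to\infty$, $D=o(N^2)$ and*
$$\text{for every }\varepsilon>0,\qquad \alpha_N\ge q_N(\varepsilon)\ \text{ for all sufficiently large }N. \tag{3}$$

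The three ingredients of $q_N$ correspond to three ways in which a null sample can produce a bar of order $\eta$. The smallest pooled observation may be an $X$, which a very fine grid magnifies. A single $X$ may fall among the most extreme $O(N/m^2)$ observations. Finally, a number of $X$'s of order $m\rho$ may gather in one tail.

The condition simplifies in the main cases of interest.

**Corollary 1.**

*(a) At a fixed level, the test is consistent if and only if $m\to\infty$, $D\to\infty$ and $D=o(N^2)$.*

*(b) If $\lambda$ is bounded away from 0, the test is consistent if and only if $D\to\infty$, $D=o(N^2)$ and $a=o(N)$.*

*(c) Let $D\asymp N$. If $m=O(\sqrt N)$, the test is consistent if and only if $m\alpha\to\infty$. If $m/\sqrt N\to\infty$, it is consistent if and only if $a=o\big((m^2/N)\log(eN/m)\big)$.*

Part (a) contains Proposition 1 of Ćmiel & Ledwina (2025).

For comparison, no test at all is consistent unless $a=o(m)$. Indeed, if $G$ is uniform and $F$ has a density at most $1+\theta$ on $[0,1]$, the power is at most $\alpha e^{\theta m}$, and $\theta>0$ is arbitrary. By (b), comparable samples allow this whole range of levels. By (c), the recommended grid does not allow it when $\lambda\to0$. Theorem 1 also gives a remedy: whenever $a=o(m)$, the test is consistent if $D$ tends to infinity slowly enough.

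## 4. Uniform consistency of $\mathsf{Max}_{D(N)}$ and of its competitors

### 4.1. Optimal separation

For $r=r_N>0$, let $\mathcal A_N(r)$ be the set of all continuous pairs $(F,G)$ such that
$$\eta\,|\mathrm{CCC}(p)|\ge r\quad\text{for some }p\in(0,1).$$
A sequence of tests is *uniformly consistent* on $\mathcal A_N(r)$ if its power tends to 1 uniformly over this set. Competing tests may be randomised and need not be based on ranks. Put
$$\kappa=\kappa(\lambda)=\frac{\lambda(1-\lambda)}{1-2\lambda}\log\frac{1-\lambda}{\lambda},\qquad \kappa(1/2)=\frac12,$$
and
$$t_N=\Big(\max\big\{2\log\log m+2a,\ \ a/\kappa\big\}\Big)^{1/2}. \tag{4}$$

**Theorem 2.** *Suppose that $m\to\infty$ and $a=o(m)$, and fix $\varepsilon\in(0,1)$.*

*(i) If $r\ge(1+\varepsilon)t_N$ and*
$$\max\{D/N,\ N/D\}=o(\lambda r^2), \tag{5}$$
*then $\mathsf{Max}_{D(N)}$ is uniformly consistent on $\mathcal A_N(r)$.*

*(ii) If $r\le(1-\varepsilon)t_N$, or if $\lambda r^2$ is bounded, then no sequence of level $\alpha_N$ tests is uniformly consistent on $\mathcal A_N(r)$.*

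For $D\asymp N$, condition (5) says only that $\lambda r^2\to\infty$. Since (ii) applies to every subsequence, the two parts match.

**Corollary 2.** *Let $m\to\infty$, $a=o(m)$ and $D\asymp N$. If some sequence of level $\alpha_N$ tests is uniformly consistent on $\mathcal A_N(r)$, then $\mathsf{Max}_{D(N)}$ is uniformly consistent on $\mathcal A_N((1+\varepsilon)r)$ for every $\varepsilon>0$.*

The first term in (4) is of Gaussian type. Its iterated logarithm is the price for not knowing where the curve peaks, as in the single change-point problem; cf. Verzelen et al. (2023).

The second term comes from alternatives under which the proportions of the two samples are interchanged in a short tail. The constant $\kappa$ is that of the Kearns & Saul (1998) inequality. It is smaller than $1/2$ when $\lambda<1/2$; for example, $\kappa(0.1)\approx0.247$. The second term dominates exactly when $(1-2\kappa)a>2\kappa\log\log m$.

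### 4.2. The role of the grid and of unequal sample sizes

For comparable samples, the order in (5) cannot be improved on either side.

**Proposition 1.** *Let $\lambda$ be bounded away from 0, $r\to\infty$ and $r=o(\sqrt N)$. If $\max\{D/N,N/D\}/r^2\to\infty$, then the infimum of the power of $\mathsf{Max}_{D(N)}$ over $\mathcal A_N(r)$ is at most $\alpha+o(1)$.*

Thus, for comparable samples and a fixed level, the test is optimal when $N/\log\log N\ll D\ll N\log\log N$. A grid with $D\asymp N^{\beta}$, $\beta\ne1$, misses even the optimal rate.

For very unequal samples, the requirement $\lambda r^2\to\infty$ is caused by alternatives that move only a bounded number of observations. Once these are set aside, a much smaller separation suffices.

**Proposition 2.** *Let $\alpha$ and $\varepsilon\in(0,1)$ be fixed, $m\to\infty$ and $D\asymp N$. The power of $\mathsf{Max}_{D(N)}$ tends to 1 along every sequence of alternatives for which there are points $p=p(N)$ with*
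$$\eta\,|\mathrm{CCC}(p)|\ge(1+\varepsilon)\sqrt{2\log\log m}\qquad\text{and}\qquad m\,|(F-G)(H^{-1}(p))|\to\infty .$$
*No sequence of level $\alpha$ tests has this property with $1-\varepsilon$ in place of $1+\varepsilon$.*

## 5. Discussion

The grid recommended by Ćmiel & Ledwina lies outside the range of their consistency result. Theorems 1 and 2 support the recommendation. At a fixed level, consistency holds for a very wide range of grids, while optimal separation for comparable samples requires $D$ to be close to $N$.

Small levels combined with unequal samples call for more care. A grid of order $N$ is then still minimax for the supremum of the curve, yet by Corollary 1(c) it can miss a fixed alternative that a coarser grid detects. There is no contradiction, because $t_N$ can then be of order $\eta$ or larger. This agrees with the simulations discussed in Ledwina (2026), where removing extreme grid points often raised the power for unbalanced samples.

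Theorem 2 is a first-order statement about one norm. It does not give the limiting power when $r/t_N\to1$, and $t_N$ is not meant to replace simulated critical values.

## Appendix A: Tail bounds for the bars under $F=G$

Under $P_0$, the count $S_b$ is hypergeometric with variance $v=\sigma_b^2N/(N-1)$. We use three known facts.

- A hypergeometric variable is distributed as a sum of independent Bernoulli variables (Vatutin & Mikhailov, 1982; see also Greene & Wellner, 2017). Hence $E_0W_b^4\le v+3v^2$ and, as in Bennett (1962), $\log E_0e^{\pm\theta W_b}\le v(e^\theta-1-\theta)$ for $\theta\ge0$.
- The expectation of a convex function of $S_b$ is at most its expectation under the binomial $(b,\lambda)$ law (Hoeffding, 1963, Theorem 4).
- If $\xi$ is Bernoulli $(\lambda)$, then $\log Ee^{\theta(\xi-\lambda)}\le\theta^2\lambda(1-\lambda)/(4\kappa)$ for all real $\theta$ (Kearns & Saul, 1998; a proof is in Berend & Kontorovich, 2013).

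Let $h(z)=(1+z)\log(1+z)-z$. The ratio $h(z)/z^2$ decreases and is at least $1/(2+2z/3)$. In particular, $\sigma^2h(y/\sigma)$ increases with $\sigma$.

The function $\psi(z)=z\log(e/z)$ increases on $(0,1]$, and $R_N=m\psi(\rho)$. The ratio $\kappa(\lambda)/\psi(\lambda)$ is bounded away from 0 on $(0,1/2]$, being continuous and positive with limit 1 at 0. Also, $\lambda k/4\le\sigma_k^2\le\lambda k$ for $k\le N/2$.

Reversing the order of the observations turns $V_k$ into $-V_{N-k}$. At the cost of a factor 2, it therefore suffices to bound $V_k$ for $k\le N/2$. For $\delta\in(0,1]$, the *block* starting at an integer $b\ge1$ consists of the integers $k\le N/2$ with $b\le k\le(1+\delta)b$. Starting points of consecutive blocks grow by a factor greater than $1+\delta$.

**Lemma A1.** *For $y>0$, the $P_0$-probability that $|V_k|\ge(1+\delta)y$ for some $k$ in the block starting at $b$ is at most each of*
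$$(12+2\sigma_b^{-2})\,y^{-4}, \tag{A1}$$
$$2\exp\{-(1-1/N)\,\sigma_b^2\,h(y/\sigma_b)\}, \tag{A2}$$
$$2\exp\{-(1-b/N)\,\kappa y^2\}. \tag{A3}$$

**Proof.** The quantity $(k/\sigma_k)^2$ is proportional to $k/(N-k)$, which grows by a factor at most $(1+\delta)^2$ over the block. So the event implies $\max_{k\ge b}|bW_k/k|\ge y\sigma_b$.

By exchangeability, $W_k/k$ is a reverse martingale; cf. Serfling (1974) and Bardenet & Maillard (2015) for martingale arguments of this kind. By Doob's inequality, the fourth-moment and Chernoff bounds for $P_0(|W_b|\ge y\sigma_b)$ also bound the probability of this event.

The fourth moment and $v\le2\sigma_b^2$ give (A1). Bennett's bound gives the exponent $v\,h(y\sigma_b/v)$, which is at least $(\sigma_b^2/v)\,\sigma_b^2h(y/\sigma_b)$ because $h(z)/z^2$ decreases. This is (A2). The last two facts give the exponent $\kappa y^2\sigma_b^2/\{b\lambda(1-\lambda)\}$, which is (A3). $\Box$

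**Lemma A2.** *There is an absolute constant $C$ such that, for $x\ge4$ and $A\ge2$,*
$$P_0\big(|V_k|\ge x\text{ for some $k$ with }\lambda\min(k,N-k)\le A\big)\le C(x^{-2}+x^{-4}\log A).$$

**Proof.** Let $b_0=\lfloor1/(\lambda x^2)\rfloor$, which is less than $N/2$. Then $P_0(S_{b_0}\ge1)\le\lambda b_0\le x^{-2}$. If $S_{b_0}=0$, then $|V_k|=\lambda k/\sigma_k\le2/x<x$ for $k\le b_0$.

The remaining $k\le\min(N/2,A/\lambda)$ are covered by at most $1+\log_2(Ax^2)$ blocks with $\delta=1$, the first starting at $b_0+1$. The $i$-th block has $\sigma_b^2\ge2^{i-3}/x^2$. Summing (A1) with $y=x/2$ gives the result. $\Box$

The next lemma shows that $q_N$ describes $\pi_N(\varepsilon)=P_0(\mathsf{Max}>\varepsilon\eta)$ from both sides. Both functions are non-increasing in $\varepsilon$.

**Lemma A3.** *Let $m\to\infty$, $D\to\infty$ and $D=o(N^2)$. Suppose that $m\rho$ is bounded or tends to infinity. For every $\varepsilon>0$ there is $\varepsilon'>0$ such that, for all large $N$,*
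$$\pi_N(\varepsilon)\le q_N(\varepsilon')\qquad\text{and}\qquad \pi_N(\varepsilon')\ge q_N(\varepsilon).$$

**Proof.** Since $\psi$ increases and $m\psi(K/m)=K\log(em/K)$,
$$R_N=O(\log m)\ \text{ if $m\rho$ is bounded},\qquad R_N/\log m\to\infty\ \text{ if }m\rho\to\infty. \tag{A4}$$

*Upper bound.* The ratio $|W_1|/\eta^2$ equals $1/m$ when $S_1=1$, which has probability $\lambda$, and equals $1/n$ otherwise. By (1) and $D=o(N^2)$, for large $N$ the probability that a bar with $k_j=1$ exceeds $\varepsilon\eta$ in modulus is at most $\lambda\mathbf 1(D\ge\varepsilon^2m^2/4)$.

By (2), any other bar can do so only on the event
$$E=\{|V_{k_j}|\ge\varepsilon\sqrt m/2\ \text{ for some $j$ with }k_j<N\}.$$
Lemma A2 with $A=m$ gives $P_0(E)=O(1/m)$. It remains to show that $P_0(E)\le\exp(-\varepsilon'R_N)$ for some $\varepsilon'>0$. If $m\rho$ is bounded, this follows from (A4).

Let $m\rho\to\infty$, so that $\min(N,D)\le m^2$ eventually. Each $k_j<N$ satisfies $\min(k_j,N-k_j)\ge N/(4D)$, because $N-k_j=\lfloor N(1-p_j)\rfloor$ and $\lfloor z\rfloor\ge z/2$ for $z\ge1$. The integers in $[N/(4D),N/2]$ are covered by $O(\log m)$ blocks with $\delta=1$, each with $\sigma_b^2\ge m/(16D)$. For $y=\varepsilon\sqrt m/4$, the exponents in (A2) and (A3) are at least
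$$\frac{m\,h(\varepsilon\sqrt D)}{32D}\qquad\text{and}\qquad\frac{\varepsilon^2m\kappa}{32}.$$
For some $c>0$ depending on $\varepsilon$, these eventually exceed $cm\psi(D^{-1/2})$ and $cm\psi(\lambda)$, respectively. Hence $P_0(E)=O(e^{-cR_N}\log m)$, and (A4) completes the upper bound.

*Lower bound.* By (1) and $\eta^2\le m$, for any grid point $p$ and $k=\lceil Np\rceil$,
$$\mathsf{Max}/\eta\ge W_k/(m\sqrt p),\qquad W_k\ge S_k-mp-\lambda. \tag{A5}$$
If $D\ge\varepsilon m^2$ and $S_1=1$, then for large $N$ we have $W_{k_1}\ge1/3$, and so $\mathsf{Max}/\eta\ge\sqrt\varepsilon/3$. This accounts for the first term of $q_N(\varepsilon)$. For the second term we find an event inside $\{S_1=0\}$ on which $\mathsf{Max}/\eta$ is bounded away from 0. Note that $P_0(S_1=0)\ge1/2$.

Suppose first that $m\rho\le C_0$, where $C_0\ge1$. Put $K=\max(2C_0^2,8/\varepsilon)$, and let $p$ be the smallest grid point not below $K/m^2$. Then $p\le2K/m^2$ and $Np\ge2$, so $k-1\ge Np/2$. For large $N$,
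$$P_0(S_1=0,\ S_k\ge1)\ge\tfrac12\{1-(1-\lambda)^{k-1}\}\ge\tfrac12\{1-e^{-K/(2m)}\}\ge\frac1{\varepsilon m}.$$
Since $mp+\lambda\to0$, (A5) gives $\mathsf{Max}/\eta\ge1/\sqrt{8K}$ on this event.

Now suppose that $m\rho\to\infty$. Put $\theta=\min(\varepsilon,1)/5$, and let $p$ be the smallest grid point not below $\theta^2\rho^2$. Eventually $\rho\le1/2$, and
$$\theta\rho\le\sqrt p\le\theta\rho+D^{-1/2}\le\min\{2\rho,\ \theta/2+o(1)\}.$$
Let $s=\lfloor\theta m\sqrt p\rfloor-1$, which tends to infinity. From $\theta\lambda\le\sqrt p$ we get $\theta m\sqrt p\le Np$. Hence $s\le k-1$ and, eventually, $k-1\ge Np/2$.

Given $S_1=0$, the probability that $X_1,\dots,X_s$ all have ranks at most $k$ is
$$\prod_{i=1}^{s}\frac{k-i}{N-i}\ge\Big(\frac{k-1}{eN}\Big)^s\ge\Big(\frac p{2e}\Big)^s .$$
Here we used that the $s$ largest factors of $(k-1)!$ have geometric mean at least $(k-1)/e$. Moreover, $s\log(2e/p)\le2\theta m\psi(\sqrt p)\le4\theta R_N$. Thus, for large $N$,
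$$P_0(S_1=0,\ S_k\ge s)\ge\tfrac12e^{-4\theta R_N}\ge e^{-\varepsilon R_N}.$$
On this event $W_k\ge m\sqrt p\,(\theta-\sqrt p)-3$, so (A5) eventually gives $\mathsf{Max}/\eta\ge\theta/3$. $\Box$

## Appendix B: Proofs

We first describe a coupling. Take two uniform samples on $[0,1]$, called the *null data*. Let $T$ be an increasing homeomorphism of $[0,1]$ that equals the identity outside an interval $I=[z_1,z_2]$, but not everywhere. Applying $T$ to the first sample gives data from an alternative with $F=T^{-1}$, $G$ uniform and $\|F-G\|_\infty\le|I|$.

The counts $NH_N(z_i)$ are binomial $(N,z_i)$ and are the same for both data sets. Observations outside $I$ keep their ranks. Therefore
$$\mathsf P_N(p)\text{ is the same for both data sets if }p\le H_N(z_1)\text{ or }p\ge H_N(z_2). \tag{B1}$$

**Proof of Theorem 1.** We first show that consistency is equivalent to
$$m\to\infty,\qquad D\to\infty,\qquad c_N=o(\eta). \tag{B2}$$

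Assume (B2), and put $k_0=0$, $k_{D+1}=N$. An integer $k$ strictly between $k_j$ and $k_{j+1}$ is within $N/(D+1)$ of both. The increments of $W$ are at least $-\lambda$, so
$$W_{k_j}-\frac m{D+1}\le W_k\le W_{k_{j+1}}+\frac m{D+1}.$$
Since $\max_k|W_k|=\eta^2\|F_m-G_n\|_\infty$, it follows that
$$\mathsf{Max}/\eta\ge2\|F_m-G_n\|_\infty-4/(D+1).$$
The right-hand side tends in probability to $2\|F-G\|_\infty>0$, which proves consistency.

If (B2) fails, one of three cases occurs along a subsequence. In each we use the coupling with a fixed map $T$.

- *$m$ is constant.* The two data sets coincide with probability at least $1-m|I|$. The power is at most $\alpha_0+m|I|$, which is less than 1 for a short $I$.
- *$D$ is constant.* Choose $I$ containing no grid point. By (B1), the power is at most $\alpha+o(1)$.
- *$m\to\infty$ and $c_N\ge\varepsilon\eta$ for some $\varepsilon>0$.* Choose $I\subset(1/4,3/4)$ with $|I|<\varepsilon/3$. With probability tending to 1, the bars outside $(1/4,3/4)$ equal those of the null data, and the bars inside have modulus at most $3\eta\|F_m-G_n\|_\infty<\varepsilon\eta$. Again the power is at most $\alpha+o(1)$.

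So consistency is equivalent to (B2).

If $D\ge N$, then $k_1=1$ and $|W_1|\ge\eta^2/n$. By (1),
$$c_N\ge\eta\sqrt D/n\qquad\text{whenever }D\ge N. \tag{B3}$$
Hence (B2) implies $D=o(N^2)$. On the other hand, (3) implies $m\to\infty$: as $R_N\le m$, along a subsequence with bounded $m$ we would have $q_N(\varepsilon)>\alpha_0$ for small $\varepsilon$.

We may therefore assume $m\to\infty$, $D\to\infty$ and $D=o(N^2)$, and it remains to show that $c_N=o(\eta)$ is equivalent to (3). Each of these two properties holds if and only if every subsequence has a further subsequence along which it holds. So we may also assume that $m\rho$ is bounded or tends to infinity. Since $c_N\le\varepsilon\eta$ if and only if $\pi_N(\varepsilon)\le\alpha$, Lemma A3 gives the equivalence. $\Box$

**Proof of Corollary 1.** In each part, both sides of the equivalence imply $m\to\infty$, $D\to\infty$ and $D=o(N^2)$, so assume these. The first term of $q_N(\varepsilon)$ is at most $\sqrt{D/\varepsilon}/N$. Thus $q_N(\varepsilon)\to0$, which gives (a).

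In (b) and in the second case of (c), we have $D=o(m^2)$, $m\rho\to\infty$ and eventually $\rho=\lambda$. By (A4), eventually $q_N(\varepsilon)=e^{-\varepsilon R_N}$, so (3) means $a=o(R_N)$.

In the first case of (c), $m\rho$ is bounded and $\lambda=O(1/m)$. By (A4), for small $\varepsilon$ the minimum in $q_N(\varepsilon)$ is eventually $1/(\varepsilon m)$. So (3) means $m\alpha\to\infty$. $\Box$

The next lemma applies Chebyshev's inequality at one point, as in Huang (2020), and then passes to a neighbouring random grid point.

**Lemma B1.** *Let $F$, $G$ and $p$ depend on $N$. Put $z=H^{-1}(p)$, $\mu=\eta|\mathrm{CCC}(p)|$ and $d=\eta^2|F(z)-G(z)|$. Then $d\ge\lambda\mu^2/4$. If $\mu\to\infty$ and $1+N/D=o(d)$, then $\mathsf{Max}\ge(1-o_P(1))\mu$.*

**Proof.** Both $F(z)$ and $G(z)$ are at most $p/\lambda$, so $d\le Np$. Likewise $d\le N(1-p)$, and hence $d\le2Np(1-p)$. This gives $\mu^2=d^2/\{\eta^2p(1-p)\}\le4d/\lambda$.

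Let $\hat k=NH_N(z)$, so that $W_{\hat k}=\eta^2(F_m-G_n)(z)$. The mean of $W_{\hat k}$ has modulus $d$. As $p$ lies between $F(z)$ and $G(z)$,
$$\operatorname{Var}W_{\hat k}=\eta^2\{(1-\lambda)F(1-F)+\lambda G(1-G)\}(z)\le\eta^2p(1-p)+d=d^2/\mu^2+d .$$
Thus $|W_{\hat k}|=d(1+o_P(1))$.

The count $\hat k$ has mean $Np$ and variance at most $Np(1-p)$, and $Np(1-p)\ge d/2\to\infty$. So $\hat k/N-p=o_P(p(1-p))$.

Let $\hat p$ be a grid point nearest to $\hat k/N$. Then $|\lceil N\hat p\rceil-\hat k|\le1+N/D=o(d)$, and the increments of $W$ have modulus at most 1. Also $|\hat p-\hat k/N|\le1/D=o(p(1-p))$. Consequently
$$|W_{\lceil N\hat p\rceil}|=d(1+o_P(1)),\qquad \hat p(1-\hat p)=p(1-p)(1+o_P(1)),$$
and so $|\mathsf P_N(\hat p)|=\mu(1+o_P(1))$. $\Box$

**Proof of Theorem 2(i).** Put $x=r(1+\varepsilon/2)/(1+\varepsilon)$. By (5) and Lemma B1, $P(\mathsf{Max}>x)\to1$ along any sequence of alternatives from $\mathcal A_N(r)$. It suffices to prove $P_0(\mathsf{Max}>x)=o(\alpha)$, since then $c_N\le x$ eventually.

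Fix $\delta\in(0,1/3)$ with $(1-3\delta)(1+\varepsilon/2)^2\ge(1+\delta)^4$, and put $y=x/(1+\delta)^2$. Then
$$(1-3\delta)y^2\ge t_N^2,\qquad \lambda y^2\to\infty .$$
Fix an integer $k_*\ge2$ with $k_*/(k_*-1)\le(1+\delta)^2$. By (1) and (5), bars with $k_j<k_*$ have modulus at most $2k_*\sqrt D/\eta=o(r)$. By (2), any other bar can exceed $x$ in modulus only if $|V_{k_j}|\ge(1+\delta)y$.

Cover the integers in $[1,N/2]$ by consecutive blocks, and sum the bounds of Lemma A1 in three groups.

*Group 1: $\sigma_b>y/\delta$.* Here $b\ge\sigma_b^2/\lambda\ge N/m$, so there are $O(\log m)$ blocks. For large $N$, the exponent in (A2) is at least
$$(1-1/N)\,y^2h(\delta)/\delta^2\ge(1-\delta)y^2/2\ge\log\log m+a+\delta y^2 .$$
The total is $O(\alpha e^{-\delta y^2})=o(\alpha)$.

*Group 2: $\sigma_b\le y/\delta$ and $b\le\delta N$.* Here $b\le4y^2/(\delta^2\lambda)$, so the number of blocks is at most of order
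$$\log(y^2/\lambda)=\log(\lambda y^2)+2\log(1/\lambda)=o\big(\lambda y^2\log(e/\lambda)\big)=o(\kappa y^2).$$
The exponent in (A3) is at least $(1-\delta)\kappa y^2\ge a+2\delta\kappa y^2$. Since $\kappa y^2\to\infty$, the total is $o(\alpha)$.

*Group 3: $\sigma_b\le y/\delta$ and $b>\delta N$.* There are $O(1)$ blocks. The exponent in (A2) is at least $\sigma_b^2h(\delta)/2\ge\delta h(\delta)m/8$. Since $a=o(m)$, the total is $o(\alpha)$. $\Box$

For the lower bounds, let $P_0$ refer to two uniform samples on $[0,1]$. Given a bounded function $\gamma$ with $\int_0^1\gamma=0$, consider
$$f=1+(1-\lambda)\gamma,\qquad g=1-\lambda\gamma. \tag{B4}$$
When these are positive, they are the densities of an alternative for which $H$ is uniform and $(F-G)(p)=\int_0^p\gamma$.

Let $L$ be the likelihood ratio of this alternative to $P_0$. Under the alternative, $\log L$ has mean $\int e_1$ and variance at most $\int e_2$, where $e_i=mf(\log f)^i+ng(\log g)^i$. Pointwise, $m(f-1)+n(g-1)=0$ and $m(f-1)^2+n(g-1)^2=\eta^2\gamma^2$. So, on any set where $\gamma\to0$ uniformly, Taylor's formula gives
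$$e_1=(1/2+o(1))\,\eta^2\gamma^2,\qquad e_2=(1+o(1))\,\eta^2\gamma^2. \tag{B5}$$

The following lemma is a version of the truncated second-moment method; cf. Ingster (1997).

**Lemma B2.** *Let $Q_1,\dots,Q_J$ be the laws of the data under alternatives (B4) whose functions $\gamma$ are non-zero on disjoint sets, and let $L_i=dQ_i/dP_0$. Suppose that $B=B_N$ satisfies $\alpha B/J\to0$ and $\max_iQ_i(L_i>B)\to0$. Then every sequence of level $\alpha$ tests $\phi$ has $\min_iE_{Q_i}\phi\le\alpha+o(1)$.*

**Proof.** For $i\ne j$ we have $\int f_if_j=\int g_ig_j=1$, so $E_0L_iL_j=1$. Put $\bar L=J^{-1}\sum_iL_i\mathbf 1(L_i\le B)$. Then $1\ge E_0\bar L\to1$ and $E_0\bar L^2\le1+B/J$, so $\operatorname{Var}_0\bar L\le B/J+o(1)$. By the Cauchy–Schwarz inequality, the average power is at most
$$E_0\phi\bar L+o(1)\le\alpha+(\alpha\operatorname{Var}_0\bar L)^{1/2}+o(1)=\alpha+o(1).\qquad\Box$$

**Proof of Theorem 2(ii).** Write $\ell=\log\log m$. Passing to a subsequence, assume that $\lambda\to\lambda_0$, that $\lambda r^2$ is bounded or tends to infinity, and that the same term attains the maximum in (4) for all $N$. If $\lambda_0=1/2$, then $t_N^2\sim2(\ell+a)$. After decreasing $\varepsilon$ if necessary, we are therefore in one of three cases.

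*Case 1: $\lambda r^2$ is bounded.* Fix $K\ge2\sup_N\lambda r^2$. Take $G=U[0,1]$ and
$$F=(1-K/m)\,U[0,1]+(K/m)\,U[-1,0].$$
At $p=K/N$ we have $\eta^2\mathrm{CCC}^2(p)\ge(1-\lambda)K/\lambda\ge r^2$. Given that no $X$ is negative, the data have law $P_0$. So any level $\alpha$ test accepts with probability at least $(1-K/m)^m(1-\alpha_0)$, which has a positive limit.

*Case 2: $r\le r_0$, where $r_0=(1-\varepsilon)\sqrt{2(\ell+a)}$.* Fix $M\ge2$ with $(1-\varepsilon)(M+1)/(M-1)<1$. Let $J=\lfloor\log m/(8\log M)\rfloor$ if $a\le\sqrt m$, and $J=1$ otherwise. Either way, $\log J+a\sim\ell+a$. For $i\le J$, put
$$u_i=M^{1-2i},\qquad \theta_i=\frac{r_0}{\eta\sqrt{u_i}\,(1-1/M)},\qquad \gamma_i=\theta_i\mathbf 1_{(u_i/M,\,u_i]}-\frac{\theta_i}M\mathbf 1_{(u_i,\,Mu_i]} .$$
These functions integrate to 0 and are non-zero on disjoint subintervals of $[0,1]$. Also $\max_i\theta_i\to0$. When $a\le\sqrt m$ this follows from $u_i\ge m^{-1/4}$, and otherwise from $a=o(m)$.

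The $i$-th alternative satisfies
$$\eta\,\mathrm{CCC}(u_i)\ge r_0,\qquad \eta^2\!\int\gamma_i^2=r_0^2\,\frac{M+1}{M-1}.$$
By (B5) and Chebyshev's inequality, uniformly in $i$ and in $Q_i$-probability,
$$\frac{\log L_i}{\ell+a}\to(1-\varepsilon)^2\,\frac{M+1}{M-1}<1-\varepsilon .$$
Lemma B2 applies with $B=e^{(1-\varepsilon)(\ell+a)}$.

*Case 3: $r^2\le(1-\varepsilon)^2a/\kappa$, $\lambda r^2\to\infty$ and $\lambda_0<1/2$.* Put $\Lambda=\log(n/m)$ and $\theta=(1-2\lambda)/\{\lambda(1-\lambda)\}$. Define $p$ and $\gamma$ by
$$Np(1-2\lambda)\Lambda=(1-\varepsilon)^2a,\qquad \gamma=\theta\,\mathbf 1_{[0,p]}-\frac{\theta p}{1-p}\,\mathbf 1_{(p,1]} .$$
Then $\eta^2\theta^2p=(1-\varepsilon)^2a/\kappa\ge r^2$, which implies $Np\ge\lambda r^2/2\to\infty$. Since $\lambda_0<1/2$, we also have $Np=O(a)=o(m)$. Hence $a\to\infty$, $p=o(\lambda)$ and $\theta p\to0$.

On $[0,p]$ we have $f=n/m$ and $g=m/n$. So for large $N$, (B4) defines an alternative with $\eta\,\mathrm{CCC}(p)\ge r$, and
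$$\int_0^pe_1=p(n-m)\Lambda=(1-\varepsilon)^2a,\qquad \int_0^pe_2=Np\Lambda^2=O\big(a^2/(Np)\big)=o(a^2).$$
By (B5), the integrals of $e_1$ and $e_2$ over $(p,1]$ are $O(\eta^2\theta^2p^2)=O(pa/\kappa)=o(a)$. Thus $a^{-1}\log L\to(1-\varepsilon)^2$ in probability under the alternative. Lemma B2 applies with $J=1$ and $B=e^{(1-\varepsilon)a}$. $\Box$

**Proof of Proposition 1.** It suffices to treat two cases along subsequences. We use the coupling, now with $T$ depending on $N$.

Suppose that $N/(Dr^2)\to\infty$. Put $z=p_1/2$, $I=[0,z]$ and $T(z/2)=z/4$. At the point $z/4$ we have $F-G=z/4$ and $H\le z/2$. So $\eta\sup|\mathrm{CCC}|\ge\eta\sqrt{z/8}$, which eventually exceeds $r$. Since $Nz\to\infty$, we have $H_N(z)\le p_1$ with probability tending to 1. By (B1), the power is at most $\alpha+o(1)$.

Suppose that $D/(Nr^2)\to\infty$. By (B3), $c_N/r\to\infty$. Take $I=[1/2-r/\eta,\,1/2+r/\eta]$ and $T(1/2)=1/2-r/(2\eta)$. This alternative belongs to $\mathcal A_N(r)$. The bars in $(1/4,3/4)$ have modulus at most $3\eta\|F_m-G_n\|_\infty\le6r+O_P(1)=o_P(c_N)$. With probability tending to 1, the other bars equal those of the null data. Again the power is at most $\alpha+o(1)$. $\Box$

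**Proof of Proposition 2.** Put $x=(1+\varepsilon/2)\sqrt{2(\ell+a)}$. By Lemma B1, it suffices to show that $P_0(\mathsf{Max}>x)\to0$. Take $\delta$ as in the proof of Theorem 2(i), and put $y=x/(1+\delta)^2$ and $A=4y^2/\delta^2$.

Since $D=O(N)$, the factor in (2) is bounded. By Lemma A2, with probability tending to 1 no bar with $\lambda\min(k_j,N-k_j)\le A$ exceeds $x$ in modulus.

For the other bars, the factor in (2) is eventually at most $1+\delta$. All blocks starting above $A/\lambda$ belong to Group 1. The estimate for that group used only $(1-3\delta)y^2\ge2(\ell+a)$, so their total tends to 0. This proves the first assertion.

The second assertion follows from Case 2 in the proof of Theorem 2(ii), whose alternatives satisfy $m(F-G)(u_i)\ge r_0\sqrt{mu_i}\to\infty$ uniformly in $i$. $\Box$
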